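\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Truthful Scheduling Mechanisms for Uninterrupted Mobile Crowdsensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some sensing applications need one unbroken recording, which mobile users must produce by handing the task over to each other. We study this requirement for a single task in the crowdsensing scheduling model of Han, Zhang and Luo, where the owner has a budget and each user has a private cost and a private availability window. We ask how much of the longest affordable recording a truthful mechanism can obtain over a long horizon of $T$ slots. Offline, the best randomized approximation ratio lies between $(1-o(1))\sqrt{T/(2\ln T)}$ and $(1+o(1))\sqrt{2T/\ln T}$. The upper bound holds for windows of any length and takes polynomial time. If every window is one slot, a deterministic mechanism also achieves $\mathcal{O}(\sqrt{T/\log T})$, whereas deterministic clock auctions have ratio $\Omega(\sqrt T)$. Online, with irrevocable decisions and an arrival order that users cannot influence, the best ratio is $\Theta(\sqrt{T\log T})$ for both random and adversarial orders. The online lower bound holds even if no user lies.
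\end{abstract}

\section{Introduction}

A crowdsensing owner rents the time of people who carry sensors. These users are available only for limited periods, and they may lie about both their availability and their costs. Han, Zhang and Luo~\cite{HZL} formalized this as the Mobile Crowdsensing Scheduling (MCS) problem. Their revenue counts the time units in which a task is sensed, wherever those units lie.

Scattered units are of little use if the owner wants to follow a noise event or measure a slow vibration. The natural revenue is then the length of the longest period sensed \emph{without interruption}. Xu, Xiang and Li~\cite{XXL} proposed mechanisms for such an objective. To our knowledge, nobody has asked what fraction of the optimum a truthful mechanism can guarantee.

The difficulty is that consecutive users are complements. Each can break the recording, so each can demand a premium. Suppose that all $T$ slots can be covered at total cost $1$, which is also the budget. A uniform price $1/k$ pays for $k$ slots and may be refused in almost $k$ evenly spaced slots. It therefore secures a length of about $\min\{k,T/k\}\le\sqrt T$, which suggests a ratio of $\sqrt T$. We show that the answer is smaller than this offline and larger online. Our contributions, all for one task and large $T$, are as follows.
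\begin{itemize}
\item We prove that every truthful mechanism has ratio at least $(1-o(1))\sqrt{T/(2\ln T)}$. This holds even for public one-slot windows, and even if truthfulness and the budget are required only in expectation.
\item We give a polynomial-time randomized mechanism with ratio $(1+o(1))\sqrt{2T/\ln T}$, which is optimal within a factor $2+o(1)$. It is universally truthful in costs and in windows of any length, and it never exceeds the budget.
\item For one-slot windows, we give a deterministic mechanism with ratio $\mathcal{O}(\sqrt{T/\log T})$. No deterministic clock auction achieves this.
\item We give a truthful online mechanism with ratio $\mathcal{O}(\sqrt{T\log T})$ for every arrival order. We prove a matching lower bound for uniformly random order and honest users.
\end{itemize}

Sec.~\ref{sec:model} defines the problem and Sec.~\ref{sec:lower} proves the offline lower bound. Sec.~\ref{sec:off} and Sec.~\ref{sec:on} treat offline and online mechanisms. Related work is discussed in Sec.~\ref{sec:rw}, and Sec.~\ref{sec:con} concludes. Proofs omitted from the main text appear in full in the Appendix.

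\section{Modeling and Problem Formulation}\label{sec:model}

\subsection{Uninterrupted Crowdsensing Scheduling}

The owner has one task, slots $1,\dots,T$, and a budget normalized to $1$. User $A_i$, $1\le i\le n$, has a private cost $\hat d_i\ge0$ per slot and a private \emph{window} $\hat W_i$, which is an interval of slots. He/she submits a bid $(d_i,W_i)$ of the same form. The owner chooses schedules $y_i\subseteq W_i$, which may overlap and need not be intervals, and payments $p_i\ge0$ with $\sum_ip_i\le1$.

In the \emph{Uninterrupted Crowdsensing Scheduling} (UCS) problem, the revenue $R$ is the length of the longest interval contained in $\bigcup_i y_i$. Let $c(t)$ be the least cost of a user available in slot $t$, or $\infty$ if there is none. The benchmark is
\[
\OPT=\max\Big\{|J| : J\text{ an interval},\ \sum\nolimits_{t\in J}c(t)\le1\Big\}.
\]
It is computable in polynomial time, so the offline loss is due to incentives alone. A mechanism has \emph{ratio} $\rho$ if $\E[R]\ge\OPT/\rho$ on every instance.

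We write $\log$ for $\log_2$. A \emph{dyadic block} is an interval $\{(a-1)m+1,\dots,am\}\subseteq[1,T]$ where $m$ is a power of two; $a$ is its \emph{index}.

\subsection{Offline and Online Truthful Mechanisms}

As in~\cite{HZL}, a user is paid only after completing his/her schedule. The utility is thus $p_i-\hat d_i|y_i|$ if $y_i\subseteq\hat W_i$, and at most $0$ otherwise. We assume no other verification, so a user may declare any window.

A deterministic mechanism is \emph{truthful} if the true bid is a dominant strategy. It is \emph{individually rational} (IR) if the true bid never gives negative utility. Our randomized mechanisms are \emph{universally} truthful: they are truthful, IR and within budget for every outcome of their coins.

Offline, all bids are known before any decision is made. Online, users arrive one at a time in an order they cannot influence, and $y_i$ and $p_i$ are fixed when $A_i$ arrives. The owner knows $n$ and $T$.

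\section{A Lower Bound for UCS}\label{sec:lower}

We construct a cost distribution under which every stretch of about $\sqrt T$ slots carries the same price in incentives, unless all its users are free. Free stretches are rare.

\begin{theorem}\label{thm:lower}
Suppose that each slot is the public window of exactly one user. A mechanism that is truthful, IR and within budget in expectation has ratio at least $(1-o(1))\sqrt{T/(2\ln T)}$.
\end{theorem}

\begin{IEEEproof}
Put $b=\lfloor\sqrt T\rfloor$, $\ell=\sqrt{T\ln T/2}$ and $\theta=\ell/b$. Form $B=\lfloor T/b\rfloor$ consecutive \emph{groups} of $b$ slots, and give the remaining slots cost $0$. Cost vectors of different groups are independent. On one coordinate, let $\nu$ be Lebesgue measure on $(0,\infty)$ plus a unit atom at $0$. With respect to $\nu^b$, a group has density
\[
f(c)=\frac{j(c)!\;\theta^{j(c)}}{Z}\quad\text{on }\Big\{\sum\nolimits_i c_i\le b/T\Big\},
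\]
where $j(c)$ is the number of positive coordinates. The volume formula for a simplex gives
\[
Z=\sum\nolimits_j\binom bj(\theta b/T)^j=(1+\ell/T)^b .
\]
A group is \emph{free}, meaning that all its costs are zero, with probability $e^{-\gamma}$, where $\gamma=\ln Z=(1+o(1))b\ell/T\to\infty$. We always have $\OPT=T$.

Let $x_i$ be the probability that $A_i$ is hired, as a function of the costs. By truthfulness and IR, the expected payment at $c_i=0$ is at least $\int_0^\infty x_i(v,c_{-i})\,\mathrm dv$~\cite{Mye,AT}. Setting a positive coordinate to zero stays in the support and divides $f$ by $\theta j$, where $j$ counts the positive costs in that group. Counting only payments made at $c_i=0$, we get
\[
\E[p_i]\ \ge\ \E\big[x_i/(\theta j);\ c_i>0\big].
\]
Sum over $i$. Every fully covered group that is not free contributes $1/\theta$. Hence the number $F$ of such groups satisfies $\E[F]\le\theta$.

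For a sequence of $s$ consecutive groups, let $z$ be the number of free ones. Then $\E[e^{\gamma z}]\le2^s$. Let $Y$ be the maximum of $\gamma z-s\ln4$ over all such sequences, including the empty one. We have $\E[e^Y]\le1+B\sum_{s\ge1}2^{-s}$, so $\E[Y]\le\ln(1+B)$.

If the longest covered interval contains $s$ whole groups, then $s\le F+(Y+s\ln4)/\gamma$ and $R\le b(s+2)$. Therefore
\begin{align*}
\E[R]&\le(1+o(1))\Big(b\theta+\frac{b\ln(1+B)}{\gamma}\Big)\\
&=(1+o(1))\Big(\ell+\frac{T\ln T}{2\ell}\Big).
\end{align*}
This equals $(1+o(1))\sqrt{2T\ln T}$, and the theorem follows.
\end{IEEEproof}

\section{Offline Mechanisms for UCS}\label{sec:off}

\subsection{A Randomized Mechanism for Arbitrary Windows}

Suppose that each slot gets an independent exponential price of mean $1/\beta$. An interval of total cost $C$ is then accepted in full with probability $e^{-\beta C}$, however its cost is spread. Cut the optimal interval into $N$ pieces. The expected number of accepted pieces is at least $Ne^{-\beta/N}$, and we need only one. So $\beta$ can be almost $N\ln N$, whereas a uniform price $1/\beta$ needs $\beta\le N$.

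Long private windows create a second problem. A user who raises his/her cost or hides a slot may destroy the chosen interval, and then get more work in the one that replaces it. \textbf{Algorithm~\ref{alg:run}} removes this incentive by giving extra slots to every user who has such power. Only a few users actually need extra slots, so this is cheap.

Fix $\epsilon\in(0,1/10)$. The algorithm has a parameter $U$, intended as an upper bound on $\OPT$ and assumed large in terms of $\epsilon$. Put
\[
M=\Big\lfloor\sqrt{\tfrac12U\ln U}\Big\rfloor,\quad
\eta=\frac{\epsilon(1-5\epsilon)}{M},\quad
\Delta=\Big\lceil\frac{\ln U}{\epsilon}\Big\rceil .
\]
The \emph{level} of $A_i$ is $k_i=\max\{1,\lceil d_i/\eta\rceil\}$. The \emph{cap} of $A_i$ is $M+2$ if $k_i=1$ and $\Delta+2$ otherwise. Since $M\ge\Delta$, caps do not increase with the level.

Slot $t$ has a price $\eta g_t$, where $g_t$ is a positive integer. Among the users with $t\in W_i$ and $k_i\le g_t$, the one of lowest level \emph{wins} $t$, with ties broken by index. Let $Z_i$ be the set of slots won by $A_i$. Let $k(t)$ be the level of the winner of $t$, or $\infty$ if there is none. An interval $J$, possibly empty, is \emph{admissible} if
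\begin{equation}\label{eq:adm}
|J|\le M,\quad \sum_{t\in J}(k(t)-1)\le\Delta,\quad \eta\sum_{t\in J}g_t\le1-3\epsilon .
\end{equation}

\begin{algorithm}[htb]
Draw independent $g_t$ with $\Pr(g_t\ge k)=e^{-\epsilon(k-1)}$ for $k=1,2,\dots$\\
$J^*\leftarrow$ the leftmost longest admissible interval\\
Call $A_i$ \emph{critical} if deleting his/her bid increases $k(t)$ for some $t\in J^*$\\
\ForAll{$i$}{
\eIf{$A_i$ is critical}{
$y_i\leftarrow(Z_i\cap J^*)\cup\{\min Z_i,\max Z_i\}$\\
Add the earliest remaining slots of $Z_i$ until $y_i=Z_i$ or $|y_i|$ reaches the cap
}{$y_i\leftarrow Z_i\cap J^*$}
Pay $A_i$ according to (\ref{eq:pay})
}
\caption{$\mathsf{Relay}(U)$}\label{alg:run}
\end{algorithm}

Fix the prices and the other bids, and let $x_i(v,W)$ be the value of $|y_i|$ under the bid $(v,W)$. The payment is
\begin{align}
p_i&=d_i\,x_i(d_i,W_i)+\int_{d_i}^\infty x_i(v,W_i)\,\mathrm dv\nonumber\\
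&=\eta\sum_{k=1}^{\Delta+1}x_i\big(\eta\max\{k,k_i\},W_i\big).\label{eq:pay}
\end{align}
To justify the second form, let $k^{-i}(t)$ be the value of $k(t)$ without $A_i$. Then
\begin{equation}\label{eq:env}
k(t)=k_i\ \text{ on }Z_i,\qquad k(t)=k^{-i}(t)\ \text{ off }Z_i .
\end{equation}
So every scheduled user wins a slot of $J^*$, and has level at most $\Delta+1$ by (\ref{eq:adm}). Also by (\ref{eq:adm}), $|Z_i\cap J^*|+2$ never exceeds the cap, so every schedule respects its cap. The schedules cover $J^*$.

A bid $(d',W')$ is \emph{weaker} than $(d,W)$ if $d'\ge d$ and $W'\subseteq W$. In the analysis we allow $W'=\emptyset$. The next two lemmas deal with understating and overstating availability.

\begin{lemma}\label{lem:mono}
Weakening the bid of $A_i$ cannot increase $x_i$. If $A_i$ is not critical, then after the weakening $J^*$ is unchanged and $A_i$ is still not critical.
\end{lemma}

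\begin{lemma}\label{lem:over}
If the bid $(d,W)$ gives $y_i\subseteq\hat W_i$, then $x_i(v,W)=x_i(v,W\cap\hat W_i)$ for all $v\ge d$.
\end{lemma}

\begin{theorem}\label{thm:truth}
For every choice of prices, \textbf{Algorithm~\ref{alg:run}} is truthful, IR and within budget.
\end{theorem}

\begin{IEEEproof}
The true bid gives utility $\int_{\hat d_i}^\infty x_i(v,\hat W_i)\,\mathrm dv\ge0$. A profitable bid $(d,W)$ must therefore give $y_i\subseteq\hat W_i$. Put $W'=W\cap\hat W_i$. By \textit{\textbf{Lemma}~\ref{lem:over}}, the utility of this bid is
\[
(d-\hat d_i)\,x_i(d,W')+\int_d^\infty x_i(v,W')\,\mathrm dv .
\]
By monotonicity in the cost (\textit{\textbf{Lemma}~\ref{lem:mono}}), this is at most $\int_{\hat d_i}^\infty x_i(v,W')\,\mathrm dv$. By monotonicity in the window, that is at most the truthful utility.

For the budget, call $A_i$ a \emph{boundary user} if $A_i$ is critical and $Z_i\not\subseteq J^*$. If any other user bids at level $k\ge k_i$, his/her schedule lies in $\{t\in Z_i\cap J^*:g_t\ge k\}$, where $Z_i$ and $J^*$ refer to the actual bids. For a non-critical user this follows from \textit{\textbf{Lemma}~\ref{lem:mono}}, and for a critical user from $Z_i\subseteq J^*$. So (\ref{eq:pay}) gives $p_i\le\eta\sum_{t\in Z_i\cap J^*}g_t$. The sets $Z_i$ are disjoint, so these payments total at most $1-3\epsilon$.

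The window of a boundary user contains the first or the last slot of $J^*$. If two users of equal level both contain the same end slot, then their windows meet $J^*$ in nested sets, and one of them is not critical. Hence each level has at most two boundary users. Their total payment is at most
\[
2\eta(M+2)+2(\Delta+1)\cdot\eta(\Delta+1)(\Delta+2),
\]
which is at most $3\epsilon$ for large $U$.
\end{IEEEproof}

\begin{lemma}\label{lem:len}
Let $N(U)=\lceil\sqrt{2U/\ln U}/(1-6\epsilon)\rceil$. If $\OPT\le U$, then $|J^*|\ge\lfloor\OPT/N(U)\rfloor$ with probability $1-o(1)$ as $U\to\infty$, uniformly over instances.
\end{lemma}

The rounding in \textit{\textbf{Lemma}~\ref{lem:len}} matters when $\OPT$ is small. \textbf{Algorithm~\ref{alg:off}} covers that case with two rare branches.

\begin{algorithm}[htb]
With probability $1-2\epsilon$, run $\mathsf{Relay}(T)$\\
With probability $\epsilon$, run $\mathsf{Relay}(\lceil T^{2/3}\rceil)$\\
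With probability $\epsilon$, run $\mathsf{Single}$: give the first user with $d_i\le1$ the first slot of $W_i$, and pay him/her $1$
\caption{A Randomized Offline Mechanism}\label{alg:off}
\end{algorithm}

\begin{theorem}\label{thm:off}
For fixed $\epsilon$ and all sufficiently large $T$, \textbf{Algorithm~\ref{alg:off}} is universally truthful, runs in time polynomial in $n$ and $T$, and has ratio at most $(1+\mathcal{O}(\epsilon))\sqrt{2T/\ln T}$.
\end{theorem}

Letting $\epsilon$ tend to zero slowly gives the ratio $(1+o(1))\sqrt{2T/\ln T}$. The analysis of the ratio uses $T$ only as an upper bound on $\OPT$. If window lengths are at most a constant $\lambda$, as assumed in~\cite{HZL}, we may use $\lambda n$ instead. The optimal ratio in terms of the number of users is then $\Theta(\sqrt{n/\log n})$.

\subsection{A Deterministic Mechanism for One-Slot Windows}

Deterministic mechanisms need a restriction on the windows: a single user with $\lambda$ slots already forces ratio $\lambda$~\cite{CC}. In this subsection every window is one slot, although several users may share a slot. We replace the coins by a hash of the bids.

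We redefine the parameters as
\[
M=\lceil\sqrt{T\log T}\,\rceil,\quad \eta=\frac1{15M},\quad \Delta=\Big\lfloor\frac{\log T}{4}\Big\rfloor .
\]
The \emph{excess} of slot $t$ is $w(t)=\max\{0,\lceil c(t)/\eta\rceil-1\}$, computed from the bids. For a dyadic block $I$, put $w(I)=\sum_{t\in I}w(t)$. The \emph{weight} of $I$ is $q(I)=2^{-w(I)}$ if $w(I)\le\Delta$, and $0$ otherwise.

List the dyadic blocks of length at most $M$ by decreasing length, and from left to right within a length. In this order, assign them consecutive half-open \emph{cells} of lengths $q(I)$ on the real line, starting at $0$. For an integer $h=\sum_jh_j2^j$ in binary, put $u(h)=\sum_jh_j2^{-j-1}\in[0,1)$. The \emph{selected block}, if there is one, is the block whose cell contains
\[
u(h),\qquad\text{where } h=\sum\nolimits_{t:\,w(t)\ge1}t .
\]

\begin{algorithm}[htb]
\ForAll{slots $t$}{
Find the largest $a\in\{0,\dots,\Delta\}$ such that the selected block contains $t$ when $w(t)$ is replaced by $a$\\
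If $a$ exists, run a second-price auction among the users of slot $t$ with reserve $(a+1)\eta$
}
Run a second-price auction among all users with reserve $1$\\
Hire each winner at the largest price of an auction that he/she wins
\caption{A Deterministic Offline Mechanism}\label{alg:det}
\end{algorithm}

In each auction the lowest bid wins if it is at most the reserve, with ties broken by index. The price is the minimum of the reserve and the next bid.

\begin{theorem}\label{thm:det}
For one-slot windows and large $T$, \textbf{Algorithm~\ref{alg:det}} is truthful, IR and within budget. It runs in polynomial time and has ratio $\mathcal{O}(\sqrt{T/\log T})$.
\end{theorem}

A \emph{clock auction}~\cite{BGG} offers each user a decreasing sequence of prices, discards those who refuse, and pays each hired user the last price that he/she accepted. Such auctions need randomness to gain the logarithm.

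\begin{theorem}\label{thm:clock}
With one user per slot, every deterministic budget-feasible clock auction has ratio $\Omega(\sqrt T)$.
\end{theorem}

\section{Online Mechanisms for UCS}\label{sec:on}

An online owner pays for the first users of an interval before knowing whether the interval can be completed. The owner also does not know what length to aim for. \textbf{Algorithm~\ref{alg:on}} therefore commits in advance to a sparse set of blocks of every dyadic length. Let $K=\lceil\sqrt{3T\log T}\,\rceil$.

\begin{algorithm}[htb]
With probability $1/2$, run $\mathsf{Single}$ in arrival order and stop\\
Draw $r$ uniformly from $\{0,\dots,K-1\}$\\
$S\leftarrow$ the union of all dyadic blocks of length at most $T/(2K)$ whose index is $r$ modulo $K$\\
When $A_i$ arrives with $d_i\le2/K$, assign him/her all uncovered slots of $S\cap W_i$ and pay $2/K$ for each
\caption{A Randomized Online Mechanism}\label{alg:on}
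\end{algorithm}

\begin{theorem}\label{thm:on}
\textbf{Algorithm~\ref{alg:on}} is universally truthful in costs and in windows of any length. It has ratio at most $16K$ for every fixed arrival order.
\end{theorem}

\begin{IEEEproof}
In both branches, a user faces a price and a set of open slots that do not depend on his/her bid. The true bid selects the best available option, so truthfulness and IR hold. There are at most $\log T$ block lengths, and length $m$ contributes at most $T/K+m\le1.5T/K$ slots to $S$. Thus $|S|\le K/2$, and the budget holds.

If $1\le\OPT<2K$, the branch $\mathsf{Single}$ suffices. Otherwise let $m$ be the largest power of two with $2Km\le\OPT$. The optimal interval contains $K$ consecutive dyadic blocks of length $m$, and a uniformly random one of them is put into $S$. Fewer than $K/2$ of them contain a slot with $c(t)>2/K$. Each of the others is fully covered if it lies in $S$. So $\E[R]\ge m/4\ge\OPT/(16K)$.
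\end{IEEEproof}

In random order, one might hope to learn the position or the length of the optimal interval from the early arrivals. The next theorem shows that this improves the ratio by at most a constant factor.

\begin{theorem}\label{thm:onlower}
Suppose that users have one-slot windows, bid honestly, and arrive in uniformly random order. Every randomized online algorithm that pays hired users at least their costs and never exceeds the budget has ratio $\Omega(\sqrt{T\log T})$.
\end{theorem}

\section{Related Work}\label{sec:rw}

Our model of users, the post-paid scheme and the online setting come from Han \textit{et al.}~\cite{HZL}. Their revenue is a weighted count of covered slots, and their online mechanism assumes honest windows. The objective of maximizing continuous coverage under a budget is due to Xu \textit{et al.}~\cite{XXL}. We know that paper only from its abstract, which reports truthful budget-feasible frameworks and simulations, but no approximation ratio or lower bound. Frugal coverage of a prescribed time window is studied in~\cite{FIMI}.

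Budget-feasible mechanisms were introduced by Singer~\cite{Sin}, who also observed that complementarities can rule out any useful guarantee. Most later work assumes complement-free values, which UCS does not have. This includes the multi-unit mechanisms of Chan and Chen~\cite{CC}, the multidimensional mechanisms of Neogi \textit{et al.}~\cite{NPS}, the deterministic clock auctions of Balkanski \textit{et al.}~\cite{BGG}, and the random-order mechanisms of Badanidiyuru \textit{et al.}~\cite{BKS}. Square-root losses are familiar from frugal path auctions~\cite{KKT}, where the endpoints are fixed and the payment is minimized.

Several of our tools are borrowed. Payments of the form (\ref{eq:pay}) are those of Myerson~\cite{Mye} and of Archer and Tardos~\cite{AT}. Combining them with monotonicity in the window follows~\cite{HZL}. Using the other bids in place of random coins is the idea behind the derandomization of auctions by Aggarwal \textit{et al.}~\cite{AFG}. Our online lower bound uses the standard fact that a random bit string of given parity is uniform on every proper subset of its coordinates.

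\section{Conclusion}\label{sec:con}

For a single task, the optimal ratio of truthful uninterrupted sensing is $\Theta(\sqrt{T/\log T})$ offline and $\Theta(\sqrt{T\log T})$ online. Private windows of arbitrary length raise the optimal offline ratio by a factor of at most $2+o(1)$ over public one-slot windows. Our results are asymptotic, and we have not tuned the constants for short horizons. The exact offline constant remains open, as does the case of several tasks that share one budget.

\appendix

\begin{IEEEproof}[\textbf{Proof of Lemma}~\ref{lem:mono}]
Weakening the bid shrinks $Z_i$ and does not increase the cap. It can only increase $k(t)$, and never beyond $k^{-i}(t)$. So the family of admissible intervals shrinks.

Suppose that $A_i$ is not critical. Then $k=k^{-i}$ on $J^*$, and the weakening changes nothing there. Hence $J^*$ is still admissible and still chosen, $A_i$ is still not critical, and $Z_i\cap J^*$ shrinks.

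If $A_i$ is critical, then $x_i$ equals the minimum of $|Z_i|$ and the cap. Under every bid, $x_i$ is at most the corresponding minimum, and this minimum does not increase under weakening.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Lemma}~\ref{lem:over}]
Write $Z(v,W)$ for the set won with the bid $(v,W)$, and put $W'=W\cap\hat W_i$. For $v\ge d$ we have $Z(v,W)\subseteq Z(d,W)$ and $Z(v,W')=Z(v,W)\cap\hat W_i$.

Suppose that $A_i$ is not critical at $(d,W)$. By \textit{\textbf{Lemma}~\ref{lem:mono}}, the two schedules to be compared are $Z(v,W)\cap J^*$ and $Z(v,W')\cap J^*$, with the same $J^*$. They are equal because $Z(d,W)\cap J^*\subseteq\hat W_i$.

Suppose that $A_i$ is critical at $(d,W)$. The first and last slots of $Z(d,W)$ are scheduled, so they lie in the interval $\hat W_i$. Thus $Z(d,W)\subseteq\hat W_i$ and $Z(v,W')=Z(v,W)$. By (\ref{eq:env}), the bids $(v,W)$ and $(v,W')$ give the same function $k(\cdot)$. They therefore give the same $J^*$, the same criticality and the same schedule.
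\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Lemma}~\ref{lem:len}]
Put $N=N(U)$. We may assume $\OPT\ge N$. Take $N$ disjoint subintervals of the optimal interval, each of length $\lfloor\OPT/N\rfloor\le M$. Let $\bar k(t)$ be the least level of a user available in slot $t$. For a subinterval $J$, put $w(J)=\sum_{t\in J}(\bar k(t)-1)$. Since $\bar k(t)-1\le c(t)/\eta$, the average of $\epsilon w(J)$ is at most
\[
\frac{\epsilon}{\eta N}\le\frac{1-6\epsilon}{1-5\epsilon}\cdot\frac{\ln U}{2}\le(1-\epsilon)\frac{\ln U}{2}.
\]
By convexity, $\sum_Je^{-\epsilon w(J)}\ge NU^{-(1-\epsilon)/2}\to\infty$. The terms with $w(J)>\Delta$ contribute at most $N/U\le1$.

Now let $w(J)\le\Delta$. The event that $g_t\ge\bar k(t)$ for all $t\in J$ has probability $e^{-\epsilon w(J)}$, and it implies $k=\bar k$ on $J$. Conditioned on this event, $\sum_{t\in J}g_t$ is distributed as $w(J)$ plus $|J|$ fresh copies of $g_t$, by memorylessness. Since $\E[g_t]\le(1+\epsilon)/\epsilon$, the quantity $\eta\sum_{t\in J}g_t$ has conditional mean at most $1-4\epsilon+o(1)$. Its conditional variance is $\mathcal{O}(1/M)$. By Chebyshev's inequality, $J$ is admissible with probability at least $e^{-\epsilon w(J)}/2$.

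These events are independent for disjoint intervals, and the sum of their probabilities tends to infinity. So one of them occurs with probability $1-o(1)$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem}~\ref{thm:off}]
The branch $\mathsf{Single}$ is a take-it-or-leave-it offer, so it is truthful, IR and within budget. \textit{\textbf{Theorem}~\ref{thm:truth}} covers the other branches. The allocation examines $\mathcal{O}(T^2)$ intervals, and each payment needs $\Delta+1$ allocations.

Put $N=N(T)$ and assume $\OPT\ge1$. There are three cases.
\begin{itemize}
\item If $\OPT\le\epsilon N$, the third branch contributes $\epsilon\ge\OPT/N$.
\item If $\epsilon N<\OPT<N/\epsilon$, let $U=\lceil T^{2/3}\rceil$. Then $N(U)\le\OPT\le U$ and $N(U)=o(N)$. By \textit{\textbf{Lemma}~\ref{lem:len}}, the second branch contributes at least $\epsilon\OPT/(4N(U))\ge\OPT/N$.
\item If $\OPT\ge N/\epsilon$, the first branch contributes at least $(1-2\epsilon)(1-o(1))(1-\epsilon)\OPT/N$.
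\end{itemize}
So the ratio is at most $N/(1-4\epsilon)$ for large $T$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem}~\ref{thm:det}]
\emph{Incentives.} The reserve of slot $t$ depends only on the bids for other slots. A user who declares the true slot therefore faces two thresholds that do not depend on his/her bid. He/she is hired when bidding below the larger one, and is paid that threshold. Declaring another slot gives utility at most $0$. Truthfulness and IR follow, and the running time is clearly polynomial.

\emph{Ratio.} Every slot of the selected block is covered, because $a=w(t)$ qualifies and $c(t)\le(w(t)+1)\eta$. Let $N=\lceil30M/\Delta\rceil=\Theta(\sqrt{T/\log T})$. If $1\le\OPT<2N$, the last auction covers one slot, which suffices.

Otherwise let $m\le M$ be the largest power of two with $2Nm\le\OPT$. The optimal interval contains $N$ dyadic blocks of length $m$, whose total excess is at most $1/\eta=15M$. At least $N/2$ of them have excess at most $\Delta$, and hence weight at least $T^{-1/4}$. Their total weight exceeds $1$. So a block of length at least $m>\OPT/(4N)$ is selected.

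\emph{Budget.} Call a listed block \emph{live} if its weight is positive and the earlier blocks of the same length have total weight below $1$. For each length, the live blocks have total weight below $2$. Hence there are $\mathcal{O}(T^{1/4}\log T)$ live blocks in all.

Suppose that the auction for slot $t$ has a winner and reserve $(a+1)\eta$. Then $a\ge w(t)$, and some block $I\ni t$ is selected when $w(t)$ is raised to $a$. The raise does not increase $q(I)$ and does not affect other blocks of that length. So $I$ is live. We distinguish three cases.

Case 1: $w(t)\ge1$. A live block has at most $\Delta$ such slots, and each costs at most $(\Delta+1)\eta$. The total is $o(1)$.

Case 2: $w(t)=a=0$. Then $t$ lies in the block that is actually selected. The total is at most $M\eta$.

Case 3: $w(t)=0$ and $a\ge1$. Fix $I$ and $a$. The raise changes an earlier block of the list only if that block contains $I$, and it then adds $a$ to its excess. So the new cell of $I$ is the same for all such $t\in I$, and its length is at most $2^{-a}q(I)$. The new pointer is $u(h+t)$. As $t$ ranges over $I$, the integer $h+t$ takes every residue modulo $|I|$ once. Thus $u(h+t)$ visits each interval $[j/|I|,(j+1)/|I|)$ in $[0,1)$ once. At most $|I|2^{-a}q(I)+2$ slots can therefore belong to the pair $(I,a)$. We have $\sum_{a\ge1}(a+1)2^{-a}=3$ and $\sum_{I\text{ live}}|I|q(I)\le4M$. So the total is at most $12M\eta+o(1)$.

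The slot auctions thus cost at most $13/15+o(1)$. If the price in the last auction is at most $(\Delta+1)\eta$, it adds $o(1)$. Otherwise every other bid exceeds every slot reserve, so only one user is hired, at a price of at most $1$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem}~\ref{thm:clock}]
Let $b=\lceil\sqrt T\,\rceil$, and cut the horizon into at most $b$ groups of $b$ slots, the last possibly shorter. In each group, let the first user who is offered less than $1/b$ refuse. Let all other offers be accepted. These answers are truthful if the refusing users have cost $1/b$ and all others have cost $0$, and then $\OPT=T$. A fully hired group of $b$ users had no offer below $1/b$, so it uses the whole budget. Hence $R\le3b$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem}~\ref{thm:onlower}]
We hide an affordable interval so that the early arrivals reveal almost nothing about it. Any long recording will nevertheless need many early users.

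\emph{1) The instances.} We may assume that $T$ is a large power of two. Let $\sigma$ be a power of two within a factor $2$ of $(T\log T)^{-1/2}$. Put
\[
k=\lfloor(\log T)/10\rfloor,\quad D=\lceil4\log\log T\rceil,\quad \tau=2^{-40}.
\]
Let $L$ be a power of two in $[T^{0.9},T]$, and let $H$ be a uniformly random dyadic block of length $L$. Put $\ell=\sigma L\ge T^{0.3}$.

Given $H$, the slots are generated independently. A slot has \emph{grade} $j\in\{-D,\dots,D\}$ with probability $\pi_j$ proportional to $2^{-|j|/4}$. Define
\[
v_j=\frac{\sigma2^j}{\pi_j},\qquad \phi_j=2^{-j-|j|/2},\qquad a_j=\frac{\gamma\phi_j}{\pi_j\ell}.
\]
The sum $\sum_j2^{-|j|/2}/\pi_j$ is bounded. So we can fix a constant $\gamma>0$ for which $\sum_j\pi_ja_jv_j\le1/(2L)$. Also $4^ka_j\le1$ for large $T$.

In a slot of grade $j$, a \emph{costly} user has cost $v_j$ and a \emph{free} user has cost $0$. With probability $1/2$, the slot has exactly one user of each kind. Otherwise it has $k$ costly and $k$ free candidates. Each costly candidate is present independently with probability $1/2$. The present free candidates form a uniformly random subset of odd size, except in two cases where they form a uniformly random subset of even size:
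\begin{itemize}
\item outside $H$, whenever no costly candidate is present;
\item inside $H$, with probability $4^ka_j$, when the first costly candidate is the only costly one present.
\end{itemize}
A slot outside $H$ then has no user with probability $4^{-k}$. A slot inside $H$ always has a user. Given grade $j$, it has no free user with probability $a_j$, and in that case it has exactly one user. So covering $H$ has expected cost at most $1/2$, and Markov's inequality gives
\begin{equation}\label{eq:opt}
\E[\OPT]\ge L/2 .
\end{equation}
Finally we add dummy users of cost $2$, who cannot be hired, until $n=T^{10}$. All users get random labels. From now on, ``user'' excludes the dummies.

\emph{2) The early arrivals.} Generate the order from independent uniform times in $[0,1]$, drawn also for absent candidates. Times up to $\tau$ are \emph{early}. The \emph{view} $V$ consists of all grades, together with the bids and times of the early users.

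There are at most $2kT$ users. Given everything else, the number of early dummies is therefore within total variation distance $\mathcal{O}(kT/\sqrt n)$ of $\mathrm{Bin}(n,\tau)$. Our bound on $R$ will depend only on the users and the early decisions. So, at an additive cost of $o(1)$ in $\E[R]$, we may treat the early dummies as part of the algorithm's coins. We fix the coins. The early decisions are then a function of $V$.

Unless all $k$ free candidates of a slot are early, their early presences are independent fair bits under either parity. Hence, for every $H$, the law of $V$ is within total variation distance $T\tau^k=\mathcal{O}(T^{-3})$ of the law $P_0$ in which the parity is always odd. The law $P_0$ depends on neither $H$ nor $L$.

Call a slot \emph{lone} if it has exactly one early user and that user is costly. Under $P_0$, a slot is lone and of grade $j$ with probability at least $\pi_j\tau/4$. Call $V$ \emph{regular} if every dyadic block $B$ with $|B|\ge T^{0.3}$ has at least $\pi_j\tau|B|/8$ lone slots of each grade $j$. By the Chernoff bound, $V$ is regular with probability $1-\mathcal{O}(T^{-3})$.

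Call a slot \emph{lost} if it has no user, or if its only user was early and was refused. Lost slots are never covered. A slot of $H$ with grade $j$ has a single user, who is costly and early, with probability $\tau a_j$. This event implies that the slot is lone, and it does not bias the arrival time within $[0,\tau]$. So, given $H$ and $V$, each refused lone slot of grade $j$ in $H$ is lost with probability at least $\tau a_j$, independently of the others.

Let $Y$ be the length of the longest dyadic block in $H$ that has length at least $\ell$ and no lost slot, or $0$ if there is none. An interval of length $r$ contains a dyadic block longer than $r/4$. So the part of the recording inside $H$ has length at most $4\ell+4Y$. Outside $H$, every $\ell$ consecutive slots include a lost one, except with probability at most $T\exp(-4^{-k}\ell)=o(1/T)$. Thus
\begin{equation}\label{eq:RY}
\E[R]\le6\ell+4\E[Y]+o(1).
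\end{equation}

\emph{3) Early spending.} Fix a regular $V$. Call a dyadic block $B$ with $|B|\ge T^{0.3}$ \emph{$j$-paid} if the early user was hired in at least half of its lone slots of grade $j$. This costs at least $\tau\sigma2^j|B|/16$. The maximal $j$-paid blocks form a disjoint family $\mathcal Q_j$, so the budget gives
\begin{equation}\label{eq:pack}
\sum_{Q\in\mathcal Q_j}|Q|\le\frac{16}{\tau\sigma2^j}.
\end{equation}
In particular, each such $Q$ is shorter than $T^{0.9}$. It is therefore contained in $H$ or disjoint from it.

Let $\kappa=\tau^2\gamma/16$, and consider a dyadic block $B\subseteq H$ with $|B|\ge\ell$. If $B$ is not $j$-paid, then it has no lost slot with conditional probability at most $\exp(-\kappa\phi_j|B|/\ell)$. Since $\phi_{-D}\ge\log^2T$, the blocks that are $j$-paid for no $j$ contribute $o(1)$ to $\E[Y]$.

For any other $B$, take the largest $j$ for which $B$ is $j$-paid. Then $B$ lies in some $Q\in\mathcal Q_j$. It has no lost slot with probability at most $\exp(-\kappa\phi_{j+1}|B|/\ell)$, where we set $\phi_{D+1}=0$. We take a union bound over the $|Q|/m$ blocks of length $m$ in $Q$ and use $\min\{1,x\}\le\sqrt x$. This bounds $\E[Y\mid H,V]$ by
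\[
o(1)+\sum_j\sum_{\substack{Q\in\mathcal Q_j\\ Q\subseteq H}}\ \sum_{\ell\le m\le|Q|}\sqrt{m|Q|}\;e^{-\kappa\phi_{j+1}m/(2\ell)},
\]
where $m$ ranges over powers of two.

\emph{4) Summing over the lengths.} Since $Y\le T$, replacing the law of $V$ by $P_0$ and discarding irregular views costs $o(1)$. Now $V$ is independent of $H$, so each $Q$ lies in $H$ with probability $L/T$. Write $\E_L$ for the expectation with parameter $L$, and put
\[
\Psi_j=\sum_{i=0}^{\log T}\exp(-\kappa\phi_{j+1}2^{i-1}).
\]
For fixed $m$, different values of $L$ give different powers of two $m/\ell\ge1$. Also $\sum_{m\le|Q|}\sqrt{m|Q|}\le4|Q|$. With (\ref{eq:pack}) we obtain
\[
\sum_L\frac{\E_L[Y]}{L}\le o(T^{-0.9})+\frac{64}{\tau\sigma T}\sum_{j=-D}^D2^{-j}\Psi_j .
\]
The last sum is bounded by a constant:
\begin{itemize}
\item for $j<0$, we have $\Psi_j=\mathcal{O}(\exp(-\kappa2^{(|j|-3)/2}))$;
\item for $0\le j<D$, we have $\Psi_j=\mathcal{O}(j+1)$;
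\item for $j=D$, we have $\Psi_D=1+\log T\le2^D$.
\end{itemize}
Hence $\sum_L\E_L[Y]/L=\mathcal{O}(1/(\sigma T))=\mathcal{O}(\sigma\log T)$. This holds for all coins, so it also holds after averaging over them.

There are $\Omega(\log T)$ values of $L$, so one of them has $\E_L[Y]=\mathcal{O}(\sigma L)$. For that value, (\ref{eq:RY}) gives $\E[R]=\mathcal{O}(\sigma L)$. By (\ref{eq:opt}), the ratio is $\Omega(1/\sigma)=\Omega(\sqrt{T\log T})$.
\end{IEEEproof}

\end{document}
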